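# Weak Simplicial Bisimilarity and the Invariant Formulas of SLCS$_\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezhanishvili et al. proved that weak simplicial bisimilarity on polyhedral models coincides with logical equivalence for SLCS$_\eta$, a fragment of the spatial logic SLCS$_\gamma$. We strengthen this Hennessy-Milner property to expressive completeness relative to SLCS$_\gamma$. On polyhedral models in which each proposition letter denotes an open or a closed set, an SLCS$_\gamma$ formula is invariant under weak simplicial bisimilarity iff it is equivalent to an SLCS$_\eta$ formula. For unrestricted valuations this fails, already with one letter. We therefore add a mirror image $\bar\eta$ of the operator $\eta$. On all polyhedral models, the resulting logic expresses exactly the SLCS$_\gamma$ formulas that are invariant under a two-sided variant of weak simplicial bisimilarity. These include all formulas invariant under the original relation. Deciding whether an SLCS$_\gamma$ formula is expressible in the extended logic is ExpTime-complete.

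## 1 Introduction and Related Work

A logic can match a bisimilarity in two senses. The *Hennessy-Milner property* (HMP) says that two states are bisimilar exactly when no formula separates them. *Expressive completeness* says that every invariant property of some larger language is defined by a single formula, the same for all models. The HMP alone provides only a formula that depends on the model, or an infinite Boolean combination of formulas. Classical completeness results are the theorems of van Benthem and Rosen for modal logic [1, 15]. Another is the theorem of Peled and Wilke that stutter-invariant LTL properties need no next-time operator [14].

Polyhedral models describe continuous space by finite simplicial complexes. Their logic SLCS$_\gamma$, which expresses closure and conditional reachability, was introduced for geometric model checking in [4] and axiomatised in [2]. Bezhanishvili, Ciancia, Gabelaia, Jibladze, Latella, Massink and de Vink [5] isolated the fragment SLCS$_\eta$. They defined weak simplicial bisimilarity $\approx$ and proved the HMP for this pair. The journal version [3] adds a procedure for minimisation modulo $\approx$.

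A specification can survive such minimisation only if it is $\approx$-invariant. We ask whether every invariant SLCS$_\gamma$ specification can be written in SLCS$_\eta$, and prove the following.

- On all polyhedral models, every $\approx$-invariant SLCS$_\gamma$ formula can be written with $\eta$ and its mirror image $\bar\eta$. These two operators capture exactly the SLCS$_\gamma$ formulas invariant under a finer, two-sided bisimilarity (Theorem 1).
- If each letter denotes an open or a closed set, then SLCS$_\eta$ itself is exactly the $\approx$-invariant fragment of SLCS$_\gamma$ (Theorem 2). This covers all valuations by subcomplexes.
- Expressibility with $\eta$ and $\bar\eta$ is ExpTime-complete, and the translations are computable (Theorem 3).
- In Theorem 2, "open or closed" cannot be weakened to "locally closed" (Theorem 4).

The difficulty is that an invariant formula may have subformulas such as $\eta(\neg(\mathbf{red}\wedge\Diamond\mathbf{blue}),\mathbf{green})$. These constrain how a path crosses an unbounded number of boundaries, so a translation by structural induction is not available. We instead rebuild the model, one subformula at a time, until boundedly many constrained crossings suffice.

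Among earlier results, [14] is the closest in form. A van Benthem theorem for topological modal logic without reachability is given in [9], and one for common knowledge in [8]. Recent work axiomatises $\gamma$ over general spaces [11] and characterises the classes of polyhedra definable with the closure modality [10]. We know of no previous expressive completeness theorem for weak simplicial bisimilarity.

Besides filtration and unravelling [6], we borrow three ideas. Reading weak bisimilarity off the changes of colour underlies the encodings in [3]. Sets of types realised at equivalent points are the mosaics of Jung and Wolter [13]. The monitors in the appendix adapt partially ordered automata [7].

Sect. 2 fixes notation and Sect. 3 introduces $\bar\eta$. Sect. 4 contains the completeness theorems and Sect. 5 the counterexample. Sect. 6 concludes. Two longer proofs are in Appendix A.

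## 2 Background and Notation

The set PL of proposition letters is finite and non-empty. Finiteness is harmless, since letters not occurring in a given formula can be interpreted as empty. The *colour* of a point is the set of letters true there. We identify a colour $c$ with the conjunction of literals describing it.

A *polyhedral model* $(|K|,V)$ consists of the polyhedron of a finite simplicial complex $K$ and a valuation by unions of cells, i.e. of relative interiors of simplexes. SLCS$_\gamma$ has letters, Boolean connectives and a binary operator $\gamma$. A point $x$ satisfies $\gamma(\Phi,\Psi)$ if some continuous $\pi:[0,1]\to|K|$ with $\pi(0)=x$ satisfies $\Phi$ on $(0,1)$ and $\Psi$ at $1$. Put
$$\eta(\Phi,\Psi)=\Phi\wedge\gamma(\Phi,\Psi),\qquad \Diamond\Phi=\gamma(\Phi,\mathtt{true}).$$
Then $\Diamond$ is topological closure. SLCS$_\eta$ is the fragment whose only modality is $\eta$.

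A *poset model* is a poset with a valuation. A *walk* is a finite non-empty sequence in which consecutive elements are comparable. Connectedness in posets refers to walks. The poset semantics of [4, 5] can be stated as follows:

- $w\models\Diamond\Phi$ iff some $v\succeq w$ satisfies $\Phi$;
- $w\models\eta(\Phi,\Psi)$ iff there are a walk $w=w_0,\dots,w_n$ of $\Phi$-points and a $\Psi$-point $v\preceq w_n$;
- $\gamma(\Phi,\Psi)$ is equivalent to $\Diamond\eta(\Phi,\Psi)$.

A *weak simplicial bisimulation* is a symmetric, colour-preserving relation $B$ on $|K|$ with the following property. If $x_1\,B\,x_2$, then each path $\pi_1$ from $x_1$ is matched by a path $\pi_2$ from $x_2$ such that $\pi_1(1)\,B\,\pi_2(1)$ and each point of $\pi_2([0,1))$ is related to a point of $\pi_1([0,1))$. The union of these relations is $\approx$. Points of different models are compared in the disjoint union.

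We use three published facts.

**(F1)** [4, Thm. 4.4] A point satisfies the same SLCS$_\gamma$ formulas as its cell does in the *cell poset model*, where cells are ordered by the face relation.

**(F2)** [2, Thm. 4.2, Lemmas 4.4, 4.5] Let $M$ be a finite poset model. Its *nerve* consists of the non-empty chains of $M$, ordered by inclusion and coloured like their maxima. The nerve is a cell poset model, and each chain satisfies the same SLCS$_\gamma$ formulas as its maximum.

**(F3)** [5, Thm. 2] In a polyhedral model, $x\approx y$ iff $x$ and $y$ satisfy the same SLCS$_\eta$ formulas.

A formula is *invariant* under a relation if related points agree on it. Invariance and equivalence refer to all polyhedral models unless a smaller class is named.

## 3 SLCS$_{\eta\bar\eta}$: Two-Sided Weak SLCS

**Definition 1 (Region graph).** A *region* of a poset model $M$ is a connected component of a colour class. The region of $w$ is $r(w)$. Write $r\lhd s$ if $r\ne s$ and $w\preceq v$ for some $w\in r$, $v\in s$. We then call $r$ a *lower neighbour* of $s$, and $s$ an *upper neighbour* of $r$. The coloured directed graph so obtained is the *region graph* of $M$. The region graph of a polyhedral model is that of its cell poset model.

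Geometrically, $r\lhd s$ says that $r$ meets the closure of $s$. Neighbours have different colours, and $r\lhd s\lhd r$ is possible.

**Lemma 1.** *Let $f:M'\to M$ be a monotone, colour-preserving surjection such that every pair $w\preceq v$ is the image of a pair $w'\preceq v'$. If all regions have connected preimages, in particular if all fibres are connected, then $f$ induces an isomorphism of region graphs.*

*Proof.* The image of a region is connected and monochromatic. So the regions of $M'$ are the preimages of those of $M$. Monotonicity preserves $\lhd$, and the lifting of pairs reflects it. ∎

In particular, a finite poset model and its nerve have the same region graph.

**Definition 2 (Contraction).** Let $G$ be a coloured directed graph, with edge relation $\lhd$, in which neighbours have different colours. The poset model $\widehat G$ has points $(r,0),(r,1)$ for $r\in G$, both coloured like $r$. Its strict order is given by $(r,0)\prec(s,1)$ iff $r=s$ or $r\lhd s$. Its region graph is $G$. The *contraction* $M^c$ of a poset model $M$ is $\widehat G$, where $G$ is the region graph of $M$.

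**Definition 3 (SLCS$_{\eta\bar\eta}$).** Put $\bar\eta(\Phi,\Psi)=\eta(\Phi,\Phi\wedge\Diamond\Psi)$. SLCS$_{\eta\bar\eta}$ is the fragment of SLCS$_\gamma$ with modalities $\eta$ and $\bar\eta$.

Thus $\bar\eta(\Phi,\Psi)$ asks for a path satisfying $\Phi$ on $[0,\frac12]$ and $\Psi$ on $(\frac12,1]$. For $\eta$ the intervals are $[0,\frac12)$ and $[\frac12,1]$.

**Lemma 2.** *In a poset model, every SLCS$_{\eta\bar\eta}$ formula is constant on regions. A region $r$ satisfies $\eta(\Phi,\Psi)$ iff there are a sequence $r=r_0,\dots,r_n$ of successively neighbouring $\Phi$-regions and a $\Psi$-region $s$ with $s=r_n$ or $s\lhd r_n$. The same holds for $\bar\eta$, with $r_n\lhd s$ in place of $s\lhd r_n$.*

*Proof.* By induction on formulas. A walk determines a sequence of neighbouring regions. Conversely, as regions are connected, such a sequence can be followed by a walk from any point of $r_0$ to any point of $r_n$. ∎

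Let $c$ range over colours, and define
$$\langle\downarrow\rangle\Psi=\bigvee_c\eta(c,\neg c\wedge\Psi),\qquad \langle\uparrow\rangle\Psi=\bigvee_c\bar\eta(c,\neg c\wedge\Psi),$$
$$\langle\updownarrow\rangle\Psi=\bigvee_c\big(c\wedge\eta(c\vee\Psi,\neg c\wedge\Psi)\big).$$
By Lemma 2, these say that $\Psi$ holds at some lower, some upper and some arbitrary neighbour, respectively. The formulas $\mathsf E\Psi=\eta(\mathtt{true},\Psi)$ and $\mathsf A\Psi=\neg\mathsf E\neg\Psi$ quantify over the connected component.

**Definition 4 (Two-sided weak bisimilarity).** A *two-sided bisimulation* is a symmetric, colour-preserving relation $B$ on regions with the following property. If $r\,B\,r'$, then each lower neighbour of $r$ is related to a lower neighbour of $r'$, and each upper neighbour of $r$ to an upper neighbour of $r'$. Write $x\approx_2y$ if some such relation links the regions of $x$ and $y$.

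**Proposition 1.** *In polyhedral models, $x\approx_2y$ iff $x$ and $y$ satisfy the same SLCS$_{\eta\bar\eta}$ formulas. In particular, $x\approx_2y$ implies $x\approx y$.*

*Proof.* Invariance follows from Lemma 2 by induction. Conversely, there are finitely many regions, so each class of logical equivalence is defined by a formula $\chi$. The formulas $\langle\downarrow\rangle\chi$ and $\langle\uparrow\rangle\chi$ show that logical equivalence is a two-sided bisimulation. The last claim follows from (F3). ∎

## 4 Expressive Completeness

Call a formula *region-determined* if its truth at a point depends only on the isomorphism type of the region graph, with the region of that point distinguished. By (F1), (F2) and Lemma 1, this means the same on polyhedral models and on finite poset models.

In Sects. 4.1–4.3 we fix a region-determined SLCS$_\gamma$ formula $\Phi$.

### 4.1 Two-Level Models

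A *two-level model* is a coloured graph, possibly infinite, whose points have level 0 or 1 and whose edges join different levels. It is a poset model, with edges directed from level 0 to level 1. Contractions are examples.

On these models we use a language with the letters, an atom $\mathtt{low}$ for level 0, Boolean connectives and two operators:

- $\mathsf N\theta$: some adjacent point satisfies $\theta$;
- $\mathsf C(\alpha,\beta)$: some walk of $\alpha$-points from the current point ends in a $\beta$-point.

Here $\Diamond\theta$ is $\theta\vee(\mathtt{low}\wedge\mathsf N\theta)$, and $\eta(\alpha,\beta)$ is $\mathsf C(\alpha,\beta\vee(\neg\mathtt{low}\wedge\mathsf N\beta))$. Let $\varphi$ be the resulting translation of $\Phi$. Let $\Sigma$ consist of all atoms and all subformulas of $\varphi$.

The *type* $t(w)$ of a point $w$ of $M$ is the set of formulas of $\Sigma$ true at $w$. Its *contracted type* $t^c(w)$ is the pair of types of $(r(w),0)$ and $(r(w),1)$ in $M^c$.

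**Lemma 3.** *Let $Z\subseteq M'\times M$ be a relation between two-level models that preserves colour and level. Suppose that each $u\in M'$ is related to some point, and that all points related to $u$ have the same type $t_u$. Assume:*

1. *if $u\,Z\,w$ and $w$ is adjacent to $v$, then $u$ is adjacent to some $u'$ with $u'\,Z\,v$;*
2. *if $u,u'$ are adjacent, then some edge of $M$ has ends of types $t_u,t_{u'}$.*

*Then each $u$ has type $t_u$.*

*Proof.* By induction on formulas. If $\mathsf N\theta$ or $\mathsf C(\alpha,\beta)$ belongs to $t_u$, lift a witness using (1). The converse for $\mathsf N$ follows from (2). If a walk $u=u_0,\dots,u_n$ witnesses $\mathsf C(\alpha,\beta)$ in $M'$, then $\alpha$ belongs to every $t_{u_i}$, and $\beta\in t_{u_n}$. Hence $\mathsf C(\alpha,\beta)\in t_{u_n}$, and (2) propagates this back to $t_{u_0}$. ∎

Consider a map that preserves colour and level, sends points onto points and edges onto edges, and identifies only points of equal type. Applying Lemma 3 to its converse shows that it preserves types. We call such a map a *filtration*.

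**Lemma 4.** *In every two-level model $M$, finite or not, $M,w\models\varphi$ iff $M^c,(r(w),1)\models\varphi$.*

*Proof.* For finite $M$ this holds because $\Phi$ is region-determined. In general, identify points that agree on both $t$ and $t^c$. This gives a filtration onto a finite two-level model $F$.

Each monochromatic edge of $F$ is the image of an edge inside a region of $M$. So the value $t^c$ inherited from $M$ is constant on the regions of $F$. Hence the induced map $M^c\to F^c$, which sends points onto points and edges onto edges, is also a filtration. Now apply the finite case to $F$. ∎

### 4.2 Labelled Models and Unfoldings

Let $\Lambda$ be a finite set of *labels*, each carrying a colour and a level. A *labelled model* is a two-level model with a map $\lambda$ into $\Lambda$ that respects colour and level and is injective on each region.

*Regional formulas* are built from labels by Boolean connectives, $\mathsf N$, and the operator

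- $\mathsf R(\alpha,\beta)$: some walk from the current point ends in a $\beta$-point, and $\alpha$ holds throughout every region that the walk meets.

For example, $\mathsf R(\alpha,\mathtt{true})$ says that $\alpha$ holds throughout the current region.

Write $w\equiv_kv$ if $w$ and $v$ agree on all regional formulas of modal depth at most $k$. Up to equivalence there are finitely many such formulas. So every union of $\equiv_k$-classes is defined by one of them. We call these sets *$k$-definable* and use them as formulas.

A *link* is an ordered pair of points that differ in both colour and level. Let $J$ be a set of links of a labelled model $M$. A *move* is either a link in $J$ or an *edge move*, i.e. an ordered pair of adjacent points in different regions. The two kinds are regarded as disjoint.

A *history* $h$ consists of a region $r_0$ and moves $(w_1,v_1),\dots,(w_n,v_n)$, where $n\ge0$, $w_i\in r_{i-1}$ and $r_i=r(v_i)$. Put $\mathrm{end}(h)=r_n$.

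**Definition 5 (Unfolding).** The labelled model $M^J$ has points $(h,w)$ with $w\in\mathrm{end}(h)$, labelled like $w$. Each set $\{h\}\times\mathrm{end}(h)$ carries the edges of $\mathrm{end}(h)$. In addition, $(h,w)$ is adjacent to $(h\cdot(w,v),v)$ for each move $(w,v)$. We write $w^\circ$ for the copy of $w$ over the history without moves.

The regions of $M^J$ are the sets $\{h\}\times\mathrm{end}(h)$, and they form a forest. Call $J$ *$\kappa$-uniform* if, whenever $(w,v)\in J$ and $\lambda(w')=\lambda(w)$, there is $(w',v')\in J$ with $v'\equiv_\kappa v$. The next lemma is proved in Appendix A.1.

**Lemma 5.** *For all $\Lambda$ and $m$ there is $\kappa$ such that the following holds for every $\Lambda$-labelled model $M$ and every $\kappa$-uniform $J$. If $x\equiv_\kappa y$ in $M$, then $x^\circ\equiv_my^\circ$ in $M^J$.*

### 4.3 Obstructions

Let $\psi=\mathsf C(\alpha,\beta)$. A region is *full* for $\psi$ if $\alpha$ holds throughout it. Divide a walk of $\alpha$-points into maximal segments lying in a single region. Its *cost* is the number of segments in non-full regions. Let $d_\psi(w)$ be the least cost of a walk witnessing $\psi$ at $w$, or $\infty$ if there is none.

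**Definition 6 (Obstruction).** Let $\Gamma\subseteq\Sigma$ contain the atoms and be closed under subformulas. A *$\Gamma$-obstruction* is a labelled model in which:

- **(O1)** points with the same label agree on $\Gamma$;
- **(O2)** for each $\mathsf C$-formula $\psi\in\Gamma$, the finite values of $d_\psi$ are bounded;
- **(O3)** for each $k$ there are $x\equiv_ky$ with $x\models\varphi$ and $y\not\models\varphi$.

There is no $\Sigma$-obstruction, because $\varphi\in\Sigma$.

**Lemma 6.** *If $\Phi$ is not equivalent to an SLCS$_{\eta\bar\eta}$ formula, then there is an obstruction for the set of atoms.*

*Proof.* Let $U$ be the disjoint union of the contractions of all finite poset models, taken up to isomorphism. Label its points by colour and level. Only (O3) needs proof.

For each regional formula $\theta$ and $i\in\{0,1\}$ there is an SLCS$_{\eta\bar\eta}$ formula $\theta^i$ such that $M^c,(r(w),i)\models\theta$ iff $M,w\models\theta^i$. Labels and Boolean connectives are immediate. By Lemma 2 we can take
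$$(\mathsf N\theta)^0=\bigvee_c\bar\eta(c,\theta^1),\qquad(\mathsf N\theta)^1=\bigvee_c\eta(c,\theta^0),$$
$$\mathsf R(\alpha,\beta)^i=\eta\big(\alpha^0\wedge\alpha^1,\ \alpha^0\wedge\alpha^1\wedge(\beta^0\vee\beta^1)\big).$$
If (O3) fails, then $\varphi$ agrees on $U$ with some regional $\theta$. Being region-determined, $\Phi$ is then equivalent to $\theta^1$. ∎

The following lemma is the main step.

**Lemma 7.** *Let $\theta\in\Sigma$ have all its proper subformulas in $\Gamma$. If there is a $\Gamma$-obstruction, then there is a $(\Gamma\cup\{\theta\})$-obstruction.*

*Proof.* Let $U$ be a $\Gamma$-obstruction with label set $\Lambda$. If $\theta$ is Boolean or begins with $\mathsf N$, it is 1-definable. Add its truth value to the labels. The old $\equiv_{k+1}$ refines the new $\equiv_k$, so (O3) persists.

Now let $\theta=\mathsf C(\alpha,\beta)$ and $d=d_\theta$. By (O1), $\alpha$ and $\beta$ are 0-definable. We will sever the walks of high cost without changing contracted types.

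**Step 1: costs.** A *piece* is a connected component of the set of $\alpha$-points of a region. The function $d$ is constant on pieces. For adjacent $\alpha$-points $w,v$ we have
$$d(w)\le d(v)+1,\qquad\text{and }d(w)\le d(v)\text{ if }r(w)\text{ is full}.\tag{1}$$

Each set $D_e=\{w\mid d(w)\le e\}$ is defined by a regional formula. Indeed, let $P_e$ be its part in non-full regions. Then $P_0=\emptyset$. For $e\ge1$, the set $P_e$ is the union of the pieces of non-full regions that meet $\beta\vee\mathsf ND_{e-1}$. This is expressible with $\mathsf N$, since a piece has at most $|\Lambda|$ points. Finally, $D_e=P_e\vee\mathsf R(\alpha,\beta\vee\mathsf NP_e)$.

**Step 2: a threshold.** The *profile* $\tau(w)$ consists of $t(w)$, $t^c(w)$ and the values $d_\psi(w)$ for the $\mathsf C$-formulas $\psi\in\Gamma$. By (O2) there are finitely many profiles.

For a non-empty set $T$ of profiles, let $E_T$ be the set of $e\in\mathbb N$ such that the following holds for every $k$:

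$(*)$ some $\equiv_k$-class contains, for each profile in $T$, a point with that profile and with $d=e$.

Choose $n\ge2$ such that $n-1$ exceeds every element of each finite $E_T$ and the least element of each infinite $E_T$. Then any $E_T$ that meets $\{n-1,n,n+1\}$ contains a number below $n$ and a number above $n$.

Next choose $k_1\ge1$ such that $D_0,\dots,D_{n+1}$ are $k_1$-definable, and such that $(*)$ fails at $k=k_1$ whenever $|e-n|\le1$ and $e\notin E_T$.

If $|d(v)-n|\le1$, let $T(v)$ be the set of profiles occurring in the $\equiv_{k_1}$-class of $v$. As $d$ is constant on this class, $d(v)\in E_{T(v)}$. So, for any prescribed $k'$, we can assign to each such $v$ two points $v^+,v^-$ with
$$\tau(v^\pm)=\tau(v),\qquad d(v^+)<n<d(v^-)<\infty,\tag{2}$$
$$v\equiv_{k_1}z\ \Longrightarrow\ v^+\equiv_{k'}z^+\text{ and }v^-\equiv_{k'}z^-.\tag{3}$$
To do so, fix for each occurring set $T$ two $\equiv_{k'}$-classes as in $(*)$, one for some $e<n$ and one for some $e>n$. Pick $v^+$ and $v^-$ in the classes fixed for $T(v)$. Note that $n$ and $k_1$ do not depend on $k'$.

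**Step 3: splitting.** An $\alpha$-point is *inner* if $d<n$. It is a *border* point if $d=n$ and its region is not full. All other $\alpha$-points are *outer*. By (1), no inner point is adjacent to an outer point.

Give inner points the sign $+$, outer points the sign $-$, border points both signs, and non-$\alpha$-points the sign $0$. Let $S$ consist of the pairs $(w,s)$ with $s$ a sign of $w$, with the colour and level of $w$. Make $(w,s)$ adjacent to $(v,s')$ iff $w,v$ are adjacent and $\{s,s'\}\ne\{+,-\}$.

Every edge of $U$ lifts to $S$. A piece of border points is adjacent to a non-$\alpha$-point of its own region, and its two copies are connected through that point. So the preimage of each region is connected. By Lemma 1, $S$ and $U$ have the same region graph.

Label $(w,s)$ by $s$ together with the $\equiv_{k_1+1}$-class of $w$. This makes $S$ a labelled model, and
$$w\equiv_{j+k_1+1}v\ \Longrightarrow\ (w,s)\equiv_j(v,s)\quad\text{for each sign }s\text{ of }w.\tag{4}$$
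To see this, let $I_s$ be the $k_1$-definable set of points with sign $s$. For a regional formula $\xi$ on $S$, put $\xi_s=\{w\in I_s\mid(w,s)\models\xi\}$. Then, within $I_s$,
$$(\mathsf N\xi)_s=\mathsf N\bigvee_{\{s,s'\}\ne\{+,-\}}\xi_{s'},\qquad\mathsf R(\xi,\xi')_s=\mathsf R\Big(\bigwedge_{s'}(I_{s'}\to\xi_{s'}),\ \bigvee_{s'}\xi'_{s'}\Big).$$
By induction, $\xi_s$ is $(j+k_1+1)$-definable when $\xi$ has depth $j$. This proves (4).

**Step 4: replacing lost edges.** Fix $m$. Take $\kappa$ from Lemma 5 for $m$ and the label set of $S$. Choose the points $v^\pm$ for $k'=\kappa+k_1+1$.

Suppose an edge $wv$ of $U$ has no lift at $(w,s)$. Then $s\neq 0$ and $v$ has only the opposite sign, so $w$ is a border point. The $\alpha$-point $v$ is not in the piece of $w$, so it lies in another region. By (1), $|d(v)-n|\le1$.

For each such case, put the link $((w,s),(v^s,s))$ into $J$. The set $J$ is $\kappa$-uniform. Indeed, if $(w',s)$ has the label of $(w,s)$, then $w'$ is adjacent to some $z\equiv_{k_1}v$. The edge $w'z$ has no lift at $(w',s)$, and $(z^s,s)\equiv_\kappa(v^s,s)$ by (3) and (4).

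Let $U_m=S^J$, and let $f:U_m\to U$ forget history and sign. The construction and (2) give:

- **(P1)** If $u,u'$ are adjacent, then some edge of $U$ has ends with profiles $\tau(f(u)),\tau(f(u'))$.
- **(P2)** If $f(u)$ is adjacent to $v$, then $u$ is adjacent to some $u'$ with $\tau(f(u'))=\tau(v)$. If $v\in r(f(u))$, we can take $f(u')=v$.
- **(P3)** Each region $\rho$ of $U_m$ maps onto a region of $U$. Every edge with an end in $f(\rho)$ lifts to an edge whose corresponding end is in $\rho$.

**Step 5: contracted types are preserved.** Apply Lemma 3 to the graph of the map $(\rho,i)\mapsto(f(\rho),i)$ from $U_m^c$ to $U^c$. Its first condition follows from (P3). Its second follows from (P1), since profiles include contracted types. Hence $t^c(u)=t^c(f(u))$. Lemma 4, applied in both models, gives
$$u\models\varphi\iff f(u)\models\varphi.\tag{5}$$

**Step 6: $\Gamma$ is preserved.** We show by induction on $\psi\in\Gamma$ that $u\models\psi$ iff $f(u)\models\psi$, and that $d_\psi(u)\le d_\psi(f(u))$ for $\mathsf C$-formulas. Atoms and Boolean connectives are immediate. The case of $\mathsf N$ follows from (P1) and (P2).

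Let $\psi=\mathsf C(\alpha',\beta')$. If $u\models\psi$, then $f(u)\models\psi$ by (P1), as in Lemma 3. It remains to prove the inequality when $e=d_\psi(f(u))$ is finite.

By (P3), a region of $U_m$ is full for $\psi$ iff its image is. We use induction on $e$, treating non-full regions first for each $e$. Take a cheapest witnessing walk from $f(u)$.

- Suppose $r(u)$ is not full. Lift the first segment by (P2). If the walk continues, its next point $v$ has $d_\psi(v)\le e-1$. By (P2) we can step to a point whose image has the profile of $v$, and hence the same value of $d_\psi$. Induction gives total cost at most $1+(e-1)$.
- Suppose $r(u)$ is full. By (P3) and connectedness of regions, we can follow the walk through full regions at no cost. We reach a preimage either of its last point or of its first point $v$ in a non-full region. In the latter case $d_\psi(v)\le e$, and the previous case applies.

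**Step 7: $\theta$ holds exactly at the points of sign $+$.** The $\alpha$-points of $U_m$ have sign $+$ or $-$, and no edge joins these two signs. A point of $U$ satisfying $\alpha\wedge\beta$ has $d\le1<n$, so it is inner. Thus only points of sign $+$ can satisfy $\theta$ in $U_m$.

Conversely, let $u$ have sign $+$. A cheapest witnessing walk from $f(u)$ has cost at most $n$. All its points are inner, except possibly for a first segment of border points. So it lifts to $S$ with all signs $+$, and from there to a walk from $u$ of the same cost. Hence $u\models\theta$ and $d_\theta(u)\le n$.

**Step 8: conclusion.** By (O3), choose $x\equiv_{k'}y$ in $U$ that disagree on $\varphi$. They have a common sign $s$. By (4) and Lemma 5, $(x,s)^\circ\equiv_m(y,s)^\circ$ in $U_m$. These two points disagree on $\varphi$ by (5).

The label set of $U_m$ does not depend on $m$. So the disjoint union of all $U_m$ is a labelled model satisfying (O3). The label of $u$ determines its sign and the label of $f(u)$. Steps 6 and 7 therefore give (O1) and (O2) for $\Gamma\cup\{\theta\}$. ∎

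### 4.4 The Characterisation Theorems

**Theorem 1.** *For an SLCS$_\gamma$ formula $\Phi$, the following are equivalent over all polyhedral models:*

1. *$\Phi$ is equivalent to an SLCS$_{\eta\bar\eta}$ formula;*
2. *$\Phi$ is invariant under $\approx_2$;*
3. *$\Phi$ is region-determined.*

*In particular, every SLCS$_\gamma$ formula invariant under weak simplicial bisimilarity is equivalent to an SLCS$_{\eta\bar\eta}$ formula.*

*Proof.* (1) implies (2) by Proposition 1. An isomorphism of region graphs, together with its inverse, is a two-sided bisimulation, so (2) implies (3). If (3) held and (1) failed, Lemma 6 and repeated use of Lemma 7 would produce a $\Sigma$-obstruction, which is impossible. The last claim holds because $\approx_2$ is contained in $\approx$. ∎

Call a polyhedral model *open–closed* if each set $V(p)$ is open or closed in $|K|$. Which alternative holds may depend on the letter and on the model.

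**Theorem 2.** *Over open–closed polyhedral models, an SLCS$_\gamma$ formula is invariant under weak simplicial bisimilarity iff it is equivalent to an SLCS$_\eta$ formula.*

*Proof.* One direction is (F3). For the other, let $\Phi$ be invariant over open–closed models. The SLCS$_\eta$ formula
$$\Theta=\bigwedge_{p\in\mathrm{PL}}\big(\neg\mathsf E\,\eta(p,\neg p)\vee\neg\mathsf E\,\eta(\neg p,p)\big)$$
says that the current connected component is open–closed. Truth of formulas depends only on that component, and by (F3) so does $\approx$. Hence $\Phi\wedge\Theta$ is $\approx$-invariant over all polyhedral models. By Theorem 1 it is equivalent to an SLCS$_{\eta\bar\eta}$ formula.

It remains to eliminate $\bar\eta$ on open–closed models. Suppose $s'\lhd r\lhd s$, where $s$ and $s'$ have the same colour. Take a letter $p$ on which $r$ and $s$ differ. Then $V(p)$ and its complement each meet the closure of the other, so $V(p)$ is neither open nor closed.

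Thus no region has an upper and a lower neighbour of the same colour. Consequently, for SLCS$_\eta$ formulas $\Psi,\Psi'$,
$$\langle\uparrow\rangle\Psi\ \leftrightarrow\ \bigvee_c\big(\langle\updownarrow\rangle(c\wedge\Psi)\wedge\neg\langle\downarrow\rangle c\big),$$
$$\bar\eta(\Psi',\Psi)\ \leftrightarrow\ \eta\big(\Psi',\Psi'\wedge(\Psi\vee\langle\uparrow\rangle\Psi)\big).$$
These equivalences remove all occurrences of $\bar\eta$, innermost first. ∎

The next theorem is proved in Appendix A.2. In it, PL is the set of letters of the input.

**Theorem 3.** *Deciding whether an SLCS$_\gamma$ formula satisfies the conditions of Theorem 1 is ExpTime-complete. The conditions of Theorem 2 are decidable in ExpTime. In both cases an equivalent formula of the smaller logic is computable when one exists.*

So an SLCS$_\gamma$ specification for open–closed models can be tested for invariance. If it passes, it can be rewritten once and then checked on the minimal models of [3].

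## 5 A Counterexample for Unrestricted Valuations

We now show that the hypothesis of Theorem 2 is needed. Let $\mathrm{PL}=\{p\}$, and put
$$\mathit{top}=\neg\langle\uparrow\rangle\mathtt{true},\qquad\mathit{bot}=\neg\langle\downarrow\rangle\mathtt{true},$$
$$H_0=\mathit{top}\vee\langle\uparrow\rangle^3\mathit{top},\qquad H_1=\langle\uparrow\rangle^2\mathit{top},\qquad H_2=\langle\uparrow\rangle\mathit{top}.$$
Let $\mathit{one}$ say that exactly one $H_i$ holds. With indices modulo 3, define
$$\Omega=\mathsf E\,\mathit{bot}\ \wedge\ \mathsf A\Big(\mathit{one}\wedge(\mathit{bot}\to H_0)\wedge\bigwedge_i\big(H_i\to\neg\langle\uparrow\rangle\neg H_{i+1}\big)\Big).$$
In a connected model of $\Omega$, each region $r$ has an index $\iota(r)\in\mathbb Z_3$. The index is 0 on $\mathit{bot}$-regions and increases by one along $\lhd$.

**Lemma 8.** *$\Omega$ is invariant under $\approx$.*

*Proof.* Let $x\approx y$ and $x\models\Omega$. We may assume that their two models are connected. Consider the classes of SLCS$_\eta$-equivalent regions in the disjoint union. Each class $C$ is defined there by an SLCS$_\eta$ formula $\chi_C$. Since $x$ and $y$ agree on $\mathsf E\chi_C$, each class meets both models.

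Write $C\lhd D$ if $r\lhd s$ for some $r\in C$, $s\in D$. The SLCS$_\eta$ formulas $\langle\downarrow\rangle\chi_C$ and $\langle\updownarrow\rangle\chi_D$ then show:

- every member of $D$ has a lower neighbour in $C$;
- every member of $C$ has a neighbour in $D$, which is an upper neighbour unless $D\lhd C$ also holds.

Call $C$ *ambiguous* if $C\lhd D\lhd C$ for some $D$. If no class is ambiguous, SLCS$_\eta$-equivalence is a two-sided bisimulation, and $y\models\Omega$ by Proposition 1.

Suppose some class is ambiguous. The graph of classes is connected. It contains a class of $\mathit{bot}$-regions, since $\mathit{bot}$ is an SLCS$_\eta$ formula. Take an undirected path $C_0,\dots,C_e$ that is shortest among all paths from an ambiguous class to a $\mathit{bot}$-class.

None of $C_1,\dots,C_e$ is ambiguous. So each step has a unique direction, and it can be followed in that direction from every member of the current class. In the model of $x$, the index is 0 on $C_e$. It is therefore constant on $C_0$.

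But $C_0$ is ambiguous, so each $r\in C_0$ in that model has $r''\lhd r'\lhd r$ with $r''\in C_0$. Then $\iota(r'')=\iota(r)-2\ne\iota(r)$, a contradiction. ∎

Let $G_\infty$ consist of a spine $v_0\lhd v_1\lhd\cdots$ and leaves $w_3,w_6,\dots$, with $v_{i-1}\lhd w_i$. The *height* of a vertex is its subscript, and $p$ holds at even heights. Let $G_n$ be the part of height at most $n$. It is the region graph of the nerve of $\widehat{G_n}$, whose polyhedron is a tree. We evaluate formulas on $G_n$ by Lemma 2.

**Lemma 9.** *For each SLCS$_\eta$ formula $\Psi$ there are $h\in\mathbb N$ and $X\subseteq G_\infty$ such that:*

1. *at heights at least $h$, membership in $X$ depends only on the parity of the height;*
2. *for all $n\ge h$, the truth set of $\Psi$ in $G_n$ is $X\cap G_n$.*

*Proof.* By induction on $\Psi$. Only $\eta(\Psi_1,\Psi_2)$ needs an argument. Take sets $X_1,X_2$ with a common $h$, and let $n\ge h+2$. The formula holds on those components of $X_1\cap G_n$ that meet $X_2$ or have a lower neighbour in $X_2$.

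Suppose $X_1$ contains all vertices of height at least $h$. Then $v_h$ and all vertices of greater height lie in one component. Increasing $n$ enlarges only this component. Its truth value does not change, since it already contains $v_h$ and $v_{h+1}$, which represent both parities.

Otherwise, no two neighbours of height at least $h$ both lie in $X_1$. Each vertex of $X_1$ of height greater than $h$ is then a component by itself. Its only lower neighbour has height at least $h$ and opposite parity, so its truth value depends only on parity. All other components lie in $G_h$, together with their lower neighbours.

In both cases the claim holds with $h+2$. ∎

**Theorem 4.** *The one-letter SLCS$_\gamma$ formula $\Omega$ is invariant under weak simplicial bisimilarity. It is not equivalent to any SLCS$_\eta$ formula, even on polyhedral trees in which the letter denotes a locally closed set.*

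*Proof.* Invariance is Lemma 8. Let $j\ge1$. In $G_{3j}$, the formula $H_i$ holds exactly at heights congruent to $i$ modulo 3, so $\Omega$ is true. In $G_{3j+1}$, both $v_{3j-1}$ and $v_{3j}$ satisfy $H_2$, so $\Omega$ is false. By Lemma 9, any SLCS$_\eta$ formula has the same value at $v_0$ in these two graphs once $j$ is large.

Finally, a union of cells of a one-dimensional polyhedron is its closure minus finitely many points. It is therefore locally closed. ∎

## 6 Conclusions

The Hennessy-Milner property of [5] extends to expressive completeness of SLCS$_\eta$ relative to SLCS$_\gamma$ when letters denote open or closed sets. It does not extend to all valuations. With $\bar\eta$ and two-sided bisimilarity, completeness holds on all polyhedral models, and definability is ExpTime-complete.

Several questions remain open. Our proof gives no explicit bound on the size of the equivalent formula. For unrestricted valuations, we have not characterised the $\approx$-invariant formulas that are definable with $\eta$ alone. The contraction need not preserve planarity, so invariance over planar models only would require a different argument.

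## A Detailed Proofs

### A.1 Proof of Lemma 5

A *$k$-monitor* for $(M,J)$ consists of a finite linearly ordered set $Q$ of states, an initial state, a $k$-definable union of regions $L_\sigma$ for each $\sigma\in Q$, and a successor state $\delta(\sigma,\mu)$ for each state $\sigma$ and move $\mu$. An edge move $(w,v)$ is *idle* in $\sigma$ if $w,v\in L_\sigma$. Links are never idle. We require:

- **(M1)** $\delta(\sigma,(w,v))$ depends only on $\sigma$, the kind of move, and the $\equiv_k$-classes of $w$ and $v$.
- **(M2)** Idle moves keep the state, and all other edge moves increase it strictly.

Links may decrease the state. Note that the reverse of an idle move is idle.

Let $\mathrm{st}(h)$ be the state reached after the moves of $h$. The monitor *decides* a regional formula $\theta$ if there are $k$-definable sets $X^\theta_\sigma\subseteq M$ with
$$M^J,(h,w)\models\theta\iff w\in X^\theta_{\mathrm{st}(h)}.$$

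**Claim.** *For each finite set $\Delta$ of regional formulas closed under subformulas there are $k$ and $q$, depending only on $\Delta$ and $\Lambda$, with the following property. If $J$ is $k$-uniform, then some $k$-monitor with at most $q$ states decides all of $\Delta$.*

The lemma follows by letting $\Delta$ represent all formulas of depth at most $m$ and taking $\kappa=k$, since both $x^\circ$ and $y^\circ$ have the initial state.

We add formulas one at a time. Labels are decided by a single state with $L_\sigma=M$. Boolean connectives need no new states. In the two remaining cases we add a second coordinate to the states of a given $k$-monitor. Formulas already decided then remain decided. Below, "idle" always refers to the given monitor.

**Case $\mathsf N\theta$.** Let $Y_\sigma$ be the set of points $w$ such that either $w$ is adjacent to a point of $r(w)\cap X^\theta_\sigma$, or some move $(w,v)$ has $v\in X^\theta_{\delta(\sigma,(w,v))}$.

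This set is $(k+1)$-definable. Indeed, the $\equiv_{k+1}$-class of $w$ determines the $\equiv_k$-classes of the adjacent points. By uniformity it also determines those of the targets of its links.

The set $Y_\sigma$ accounts for all points adjacent to a given point of $M^J$, except possibly the source of the last move $(w,v)$ of its history. If that move was idle, the reverse move leads to another copy of $w$ with the same state. The source then contributes nothing new.

For the other moves, use states $(\sigma,a)$ with $a\in\Lambda\cup\{\bot\}$, initially $a=\bot$. After a move $(w,v)$ from $(\sigma,a)$, the second coordinate becomes $\lambda(v)$ if the move is not idle and $w\in X^\theta_\sigma$. Otherwise it becomes $\bot$.

Labels are injective on regions, so $a$ identifies the point of entry. Hence, in state $(\sigma,a)$, a copy of $z$ satisfies $\mathsf N\theta$ iff $z\in Y_\sigma$ or $\lambda(z)=a$.

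Order the new states lexicographically, with $\bot$ last. Put $L_{(\sigma,\bot)}=L_\sigma$, and $L_{(\sigma,a)}=\emptyset$ for $a\in\Lambda$. Then (M1) and (M2) hold, and we have the required $(k+1)$-monitor.

**Case $\mathsf R(\alpha,\beta)$.** Let $A_\sigma=\mathsf R(X^\alpha_\sigma,\mathtt{true})$. This is a $(k+1)$-definable union of regions. A *run* is a finite sequence of pairs $(\sigma_i,r_i)$, joined by moves according to $\delta$, with $r_i\subseteq A_{\sigma_i}$ for all $i$. It *ends in* a family $Z=(Z_\sigma)_{\sigma\in Q}$ if its last pair $(\sigma,r)$ has $r\cap Z_\sigma\ne\emptyset$.

Let $F_\sigma$ be the union of the regions $r$ such that some run from $(\sigma,r)$ ends in $X^\beta$. Put $k'=k+1+2q$, where $q$ is the bound on $|Q|$, and assume that $J$ is $k'$-uniform. We first show that each $F_\sigma$ is $k'$-definable.

*Runs without links.* Let $\mathrm{Pre}(Z)_\sigma$ be the union of the regions $r$ such that some run without links from $(\sigma,r)$ ends in $Z$. Let $Z'_\sigma$ consist of $Z_\sigma$ and all points $w$ having a non-idle edge move $(w,v)$ with $v\in\mathrm{Pre}(Z)_{\delta(\sigma,(w,v))}$. Splitting a run at its first non-idle move gives
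$$\mathrm{Pre}(Z)_\sigma=\big(A_\sigma\wedge\neg\mathsf R(\neg Z'_\sigma,\mathtt{true})\big)\ \vee\ \mathsf R(A_\sigma\wedge L_\sigma,Z'_\sigma).$$
By (M2), $Z'_\sigma$ refers to $\mathrm{Pre}(Z)$ only at larger states. By (M1), each state adds at most two to the depth. So if all $Z_\sigma$ are $(k+1)$-definable, downward induction on $\sigma$ shows that all $\mathrm{Pre}(Z)_\sigma$ are $k'$-definable.

*Runs with links.* Put $F^0_\sigma=\emptyset$ and $F^{i+1}=\mathrm{Pre}(Z^i)$, where
$$Z^i_\sigma=X^\beta_\sigma\cup\{w\mid v\in F^i_{\delta(\sigma,(w,v))}\text{ for some link }(w,v)\in J\}.$$
Then $F^i$ describes the runs with fewer than $i$ links, so $F_\sigma=\bigcup_iF^i_\sigma$.

Suppose $F^i$ is $k'$-definable. Let $w\equiv_kw'$ and $(w,v)\in J$. Uniformity provides $(w',v')\in J$ with $v'\equiv_{k'}v$, and by (M1) the two links have the same successor state. Thus $Z^i$ is $k$-definable, and $F^{i+1}$ is again $k'$-definable. So each $F_\sigma$ is a union of $\equiv_{k'}$-classes, as claimed.

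*Walks towards the root.* The regions of $M^J$ form a forest. Hence $\mathsf R(\alpha,\beta)$ holds over a history $h$ with state $\sigma$ iff

$(\dagger)$ either $\mathrm{end}(h)\subseteq F_\sigma$, or $\mathrm{end}(h)\subseteq A_\sigma$ and $h$ has a parent over which $\mathsf R(\alpha,\beta)$ holds.

Use states $(\sigma,b)$ with $b\in\{0,1\}$, initially $b=0$. Put
$$X_{(\sigma,0)}=F_\sigma,\qquad X_{(\sigma,1)}=F_\sigma\cup A_\sigma.$$
After a non-idle move $(w,v)$ from $(\sigma,b)$, the new bit is 1 iff $w\in X_{(\sigma,b)}$. After an idle move, it is 1 iff $b=1$ and $w,v\in A_\sigma$.

We check by induction on $h$ that these sets decide $\mathsf R(\alpha,\beta)$. For a history without moves, or after a non-idle move, this is immediate from $(\dagger)$. After an idle move $(w,v)$ from $(\sigma,b)$, condition $(\dagger)$ reads
$$v\in F_\sigma,\quad\text{or}\quad v\in A_\sigma\text{ and }w\in F_\sigma,\quad\text{or}\quad b=1\text{ and }w,v\in A_\sigma.$$
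The second alternative implies the first, by the idle reverse move $(v,w)$. The third says that the new bit is 1. This completes the check.

Order the new states lexicographically, with $(\sigma,1)<(\sigma,0)$. Put $L_{(\sigma,0)}=L_\sigma$ and $L_{(\sigma,1)}=L_\sigma\cap A_\sigma$. This gives a $k'$-monitor with at most $2q$ states, and proves the claim. ∎

### A.2 Proof of Theorem 3

We use two standard results. Propositional dynamic logic with converse (CPDL) has the finite model property, and its satisfiability problem is in ExpTime [12, 16]. It is ExpTime-hard to decide, for basic modal formulas $\xi,\xi'$, whether some Kripke model satisfies $\xi$ everywhere and $\xi'$ somewhere. Finite models suffice for this problem too [6].

**Upper bound.** Write $\Phi$ with $\Diamond$ and $\eta$, and let $N$ be its number of subformulas.

Let $M$ be a finite poset model partitioned into connected monochromatic *blocks*. Define a two-level model $M^b$ on the pairs $(B,i)$, with $B$ a block and $i\in\{0,1\}$. Put $(B,0)\prec(B',1)$ iff $w\preceq v$ for some $w\in B$, $v\in B'$. This model has the region graph of $M$, and it equals $M^c$ when the blocks are the regions.

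So $\Phi$ fails to be region-determined iff, for some such $M$, some block $B$ and some $w\in B$, the points $w$ and $(B,1)$ disagree on $\Phi$.

We may assume that the chains of $M$ have at most $N+2$ points. To see this, let $\mathrm{rk}(w)\le N$ count the subformulas $\Psi$ for which there are $v,v'$ with $w\preceq v\preceq v'$, $v\not\models\Psi$ and $v'\models\Psi$. If $w\models\Diamond\Psi\wedge\neg\Psi$ and $v$ is a maximal $\Psi$-point above $w$, then $\mathrm{rk}(v)<\mathrm{rk}(w)$. Replace $M$ by
$$M'=\{(w,i)\mid0\le i\le N+1-\mathrm{rk}(w)\},$$
where $(w,i)\prec(v,j)$ iff $w\preceq v$ and $i<j$.

The projection onto $M$ is monotone and has connected fibres, and $w\preceq v$ lifts to $(w,0)\prec(v,1)$. It therefore respects $\eta$. It also respects the subformulas $\Diamond\Psi$, using the witness $(v,i+1)$ for $(w,i)$, with $v$ as above. Pulling back the blocks leaves $M^b$ unchanged. This justifies the assumption.

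Now use CPDL with atomic programs $a,e$ and letters for the heights $0,\dots,N+1$. Require that each state has exactly one height, that $a$ and $e$ increase the height strictly, and that $e$ preserves each letter of $\Phi$. Put
$$O=(a\cup e)^*,\qquad E=(e\cup e^-)^*,\qquad D=E;O;E.$$
Then $O$ is a partial order and the $E$-classes are blocks. Every partitioned model of the given height arises in this way: take for $a$ the strict order, and for $e$ its restriction to blocks.

For each subformula $\Psi$, introduce letters $\Psi,\Psi^0,\Psi^1$ for its truth at $w$, $(B,0)$ and $(B,1)$. Impose the evident atomic and Boolean clauses, and
$$\begin{aligned}
\Diamond\Psi&\leftrightarrow\langle O\rangle\Psi,\\
(\Diamond\Psi)^0&\leftrightarrow\Psi^0\vee\langle D\rangle\Psi^1,\\
(\Diamond\Psi)^1&\leftrightarrow\Psi^1,\\
\eta(\alpha,\beta)&\leftrightarrow\alpha\wedge\langle((O\cup O^-);\alpha?)^*;O^-\rangle\beta,\\
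\eta(\alpha,\beta)^0&\leftrightarrow\alpha^0\wedge\big(\beta^0\vee\langle D\rangle\eta(\alpha,\beta)^1\big),\\
\eta(\alpha,\beta)^1&\leftrightarrow\alpha^1\wedge\langle(D^-;\alpha^0?;D;\alpha^1?)^*\rangle\big(\beta^1\vee\langle D^-\rangle\beta^0\big).
\end{aligned}$$
Place all requirements under $[(O\cup O^-)^*]$ and conjoin $\neg(\Phi\leftrightarrow\Phi^1)$. The result has polynomial size. It has a finite model iff $\Phi$ is not region-determined. This gives the upper bound for Theorem 1.

By the proof of Theorem 2, $\Phi$ meets the conditions of that theorem iff $\Phi\wedge\Theta$ meets those of Theorem 1. This gives the second upper bound.

Without the blocks, the same encoding decides satisfiability of SLCS$_\gamma$, and hence equivalence, also relative to $\Theta$. So an equivalent formula can be found by enumeration.

**Lower bound.** Given $\xi,\xi'$, we may assume modal depth at most one, by naming subformulas. Take a fresh letter $b$. Obtain $\xi^*,\xi'^*$ by replacing each diamond with argument $\theta$ by
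$$\eta(b,\neg b\wedge\theta)\vee\eta(\neg b,b\wedge\theta).$$
Put $\Psi=\mathsf A\xi^*\wedge\xi'^*$.

In any polyhedral model, the replacement is the diamond of a fixed relation that stays within connected components. So a model of $\Psi$ yields a Kripke model for $\xi,\xi'$.

Conversely, let $(W,R)$ carry a finite Kripke model for $\xi,\xi'$. Form the graph on $W\times\{0,1\}$ with $(v,1-i)\lhd(w,i)$ iff $w\,R\,v$. Let $(w,i)$ satisfy the letters of $w$, and $b$ iff $i=1$. Neighbours differ on $b$, so this is the region graph of a polyhedral model. By Lemma 2, $\Psi$ holds somewhere in it.

Finally, take a fresh letter $q$ and put $\Phi=\Psi\wedge\neg q\wedge\Diamond q$. If $\Psi$ is unsatisfiable, then $\Phi$ is trivially region-determined.

Otherwise, let $\Psi$ hold at a region $r$ of a finite poset model $M$, with $q$ false everywhere. Add to $M^c$ one point above $(r,0)$ only, with the colour of $r$ together with $q$. Ignoring $q$, the region graph is unchanged, so $\Psi$ still holds at $(r,0)$. Now $\Phi$ holds at $(r,0)$ and fails at $(r,1)$, although these lie in the same region.

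Hence $\Phi$ is region-determined iff $\Psi$ is unsatisfiable. As ExpTime is closed under complement, the problem is ExpTime-hard. ∎
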